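# Half Full: The Minimax Price of Orthogonal Adaptation in a Continually Trained Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual low-rank methods such as SeqLoRA freeze past adapters and keep each new basis orthogonal to the earlier ones. A layer of width $m$ then has room for $m/r$ concepts of rank $r$, but existing bounds do not say what loss is attainable when a fraction $c$ of this room is used. We study this question for a square linear layer. Each concept has a unit-energy signal of rank at most $r$ and an isotropic residual of energy $\epsilon$, and its labels lie within $\sigma$ of those of a common linear contraction. The stream is fixed in advance, and the mean loss over the concepts seen so far must be small at every step.

For fixed $r$ and $c\in(0,1)$, as $m\to\infty$ and $\epsilon\to0$ with $\sigma^2=o(\epsilon)$ and $\sigma^2=\epsilon^{1+o(1)}$, the minimax expected loss of orthogonal learners is asymptotically $c\epsilon$ for $c\le1/2$ and $\epsilon/(4(1-c))$ for $c\ge1/2$. Without orthogonality it is $c\epsilon$ throughout. The threshold at one half persists for polynomially small $\sigma$. Our lower bounds allow any rank and unlimited memory, and a rank-$r$ learner that randomly perturbs its inputs attains the upper bound. Randomness is necessary: at any width, every deterministic orthogonal learner can be forced to incur constant loss on some concept within $O(\log(1/\sigma))$ steps.

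## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) adds a concept to a pretrained model through an update $AB^\top$ of small rank $r$. When many concepts share a model, a common design makes their bases $B$ mutually orthogonal. This can be done by a penalty (Wang et al., 2023), by sampling the bases in advance (Po et al., 2024), or by projection, as in SeqLoRA (Parsa et al., 2026).

Parsa et al. bound the forgetting of SeqLoRA by a weighted sum of layerwise terms $\kappa\sqrt\epsilon$. Here $\kappa$ is the norm of the later updates and $\epsilon$ is the activation energy that a concept's basis misses. At a stationary point of a linear layer they obtain $\kappa^2\epsilon$. They also note the capacity limit of $\lfloor m/r\rfloor$ concepts. Since $\kappa$ and the missed energy depend on the run, these results leave open how small the loss can be made. The difficulty is that the layer is *write-once*: after a direction enters a basis, no later update can change the weights on it.

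Earlier theory addresses neighboring questions. Evron et al. (2022) bound the worst-case forgetting of sequential least-squares fitting, Chen et al. (2022) prove memory lower bounds, and Marchetta et al. (2026) analyze LoRA dynamics on two tasks. Heidari et al. (2026) give orthogonal adapters that interfere, which does not rule out a better choice of adapters. Our learner is the orthogonal interpolation rule ORFit (Min et al., 2022) run on perturbed inputs, an idea from smoothed analysis (Sankar et al., 2006). Kausik et al. (2023) compute the error of such noisy-input interpolants for well-conditioned signals of fixed rank, whereas we need a sharp bound over all signal matrices. A pole at full load is familiar from interpolation of noisy labels (Holzmüller, 2021). Here it survives when the label noise is negligible next to $\epsilon$, and it applies to learners that need not interpolate.

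**Contributions.** In the linear model of Section 2, we obtain the following.

- **Method.** A randomized rank-$r$ orthogonal learner has loss $O(\epsilon/(1-c))$ when $\sigma^2\le\epsilon$ and at least four dimensions remain unused (Theorem 1).
- **Minimax law.** In wide layers, this learner attains the optimal leading constant when $\epsilon\to0$, $\sigma^2=o(\epsilon)$ and $\sigma^2=\epsilon^{1+o(1)}$. Orthogonality is then asymptotically free exactly up to half of the capacity (Theorem 2).
- **Limits.** In a wide, full layer with polynomially small $\sigma$, no orthogonal learner improves on the rate $\sqrt\epsilon$ by more than a logarithm (Theorem 3). Deterministic learners can be made to fail after $O(\log(1/\sigma))$ concepts (Theorem 4).

## 2 Problem Formulation

### 2.1 Concept Streams in a Linear Layer

We specialize the linear model of Parsa et al. (2026, Appendix E) to low-rank signals above an isotropic floor, the covariance shape used in their synthetic study. The trainable part of the layer is $W\in\mathbb R^{m\times m}$, initially $W_0=0$.

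Concept $j$ is a pair $V_j,Y_j\in\mathbb R^{m\times r}$. Its inputs are $V_jz+\xi$ and its targets are $Y_jz$, for independent $z\sim\mathcal N(0,I/r)$ and $\xi\sim\mathcal N(0,\epsilon I/m)$ with $\epsilon>0$. Its population squared loss is

$$\mathcal L_j(W)=\frac1r\|WV_j-Y_j\|_F^2+\frac\epsilon m\|W\|_F^2.$$

At most $\epsilon$ of its input energy lies outside its top $r$ principal components. A stream has $T\le m/r$ concepts, and its *load* is $c=rT/m$.

**Assumption 1 (Consistent stream).** Every column of every $V_j$ is a unit vector. There is a *teacher* $W^*$ with $\|W^*\|_2\le1$ such that every column of every $W^*V_j-Y_j$ has norm at most $\sigma$.

### 2.2 Orthogonal Learners and Their Risk

An *orthogonal learner* knows $m,r,T,\epsilon,\sigma$. After seeing concepts $1,\dots,t$, it chooses factors $A_t,B_t$ and sets

$$W_t=W_{t-1}+A_tB_t^\top,\qquad B_j^\top B_t=0\quad\text{for all }j<t.\tag{1}$$

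This is the constraint of SeqLoRA. We let the learner use randomness, remember all past concepts, and choose any number of columns, including none. Its *risk* is

$$\mathcal R=\sup_{\text{consistent streams}}\ \max_{t\le T}\ \mathbb E\,\frac1t\sum_{j\le t}\mathcal L_j(W_t),$$

and $\mathcal R^*$ is the infimum over orthogonal learners. The loss $\mathcal L_j(W_t)$ is the loss right after learning plus the subsequent forgetting. We count both because a learner that never updates forgets nothing.

Stacking the first $t$ concepts into matrices $V,Y$ with $k=rt$ columns gives

$$\frac1t\sum_{j\le t}\mathcal L_j(W)=\frac1k\|WV-Y\|_F^2+\frac\epsilon m\|W\|_F^2.\tag{2}$$

### 2.3 Benchmarks

Neither sequential learning nor orthogonality is costly on its own.

**Proposition 1.** *Risk at most $c\epsilon+\sigma^2$ is attained by orthogonal rank-$r$ updates chosen with knowledge of the teacher. It is also attained by sequential rank-$r$ updates without the orthogonality constraint. No procedure has risk below $c\epsilon/(1+c\epsilon)$.*

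*Proof.* Let $P_t$ project onto $\operatorname{col}(V)$. The weights $W^*P_t$ satisfy (1) with rank at most $r$, and

$$\|W^*P_tV-Y\|_F^2+c\epsilon\|W^*P_t\|_F^2\le k(\sigma^2+c\epsilon).$$

The ridge solution $W_t=YV^\top(VV^\top+c\epsilon I)^{-1}$ minimizes this objective. Its increments $(Y_t-W_{t-1}V_t)V_t^\top(VV^\top+c\epsilon I)^{-1}$ have rank at most $r$. Both upper bounds follow from (2), since $k/m\le c$. For the lower bound, minimize (2) when $V=Y$ has $rT$ orthonormal columns. ∎

If $\sigma=0$, then $W^*P_t=YV^+$ can be computed from the data, so orthogonality is free. The next example indicates what changes when $\sigma>0$.

**Example 1 (Warm-Up: paying twice for one direction).** Suppose the teacher vanishes on $e_{h+1}$. Present the inputs $se_a+\sqrt{1-s^2}\,e_{h+1}$ for $a\le h$. Their labels reveal $W^*e_a$ only to accuracy $\sigma/s$. Then present the inputs $e_a$. To keep its errors well below both $s$ and $\sigma/s$, a learner needs an update of rank about $h$ in each round. It freezes about $2h$ dimensions, although the inputs span only $h+1$. Later concepts overlap the wasted dimensions, so fitting them takes larger weights, which amplify the residual of every earlier concept.

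## 3 Proposed Method

### 3.1 Perturbed Projection

Let $\sigma>0$, and set $\theta=\sigma/\sqrt\epsilon$ and $\nu^2=\theta\epsilon/m$.

**Algorithm 1.** Draw a standard Gaussian matrix $[G_1,\dots,G_T]\in\mathbb R^{m\times rT}$, redrawing until its operator norm is at most $3\sqrt m$. For $t=1,\dots,T$:

1. Perturb the inputs: $\widetilde V_t=V_t+\nu G_t$.
2. Let $B_t$ be the projection of $\widetilde V_t$ onto the orthogonal complement of the earlier bases.
3. Set $A_t=(Y_t-W_{t-1}\widetilde V_t)(B_t^\top B_t)^{-1}$.

The inverse exists almost surely. The algorithm satisfies (1) with rank $r$ and never revisits a past concept.

### 3.2 Theoretical Results

The dependence on the load is described by

$$\psi(c)=\begin{cases}c,&0<c\le\frac12,\\[4pt]\dfrac1{4(1-c)},&\frac12\le c<1.\end{cases}$$

**Theorem 1 (Upper Bound).** *Let $rT\le m-4$ and $\bar c=rT/(m-2)$. Under Assumption 1, Algorithm 1 has risk*

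$$\mathcal R\le\epsilon\,\psi(\bar c)\,\frac{(1+9\theta/\bar c)(1+3\sqrt\theta)^2}{1-e^{-m/2}}.$$

*Proof.* See Appendix B. ∎

Our main result shows that the function $\psi$ cannot be improved.

**Theorem 2 (Minimax Law).** *Fix $r$. Let $m\to\infty$, $rT/m\to c\in(0,1)$, $\epsilon\to0$ and $\sigma^2=o(\epsilon)$.*

1. **Exact Constant:** *If $\sigma^2=\epsilon^{1+o(1)}$, then $\mathcal R^*/\epsilon\to\psi(c)$.*
2. **Half-Capacity Threshold:** *If $\sigma\ge\epsilon^a$ for a fixed $a$, and $\ell=\max\{100,\lceil4a\rceil+2\}$, then*
$$c+\frac{\psi(c)-c}{\ell}\le\liminf\frac{\mathcal R^*}{\epsilon}\le\limsup\frac{\mathcal R^*}{\epsilon}\le\psi(c).$$
*In particular, $\mathcal R^*\sim c\epsilon$ if and only if $c\le1/2$.*

*Proof.* See Appendix C. ∎

Part 1 covers, for example, $\sigma^2=\epsilon/\log(1/\epsilon)$. By Proposition 1, orthogonality then multiplies the minimax risk by $1/(4c(1-c))$ above half load. This is about $2.8$ at $c=0.9$ and $25$ at $c=0.99$. The lower bounds also hold for larger $\sigma$, which only admits more streams.

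We next let the load approach one.

**Theorem 3 (Nearly Full Layers).** *Let $0<\sigma<1$ and $\ell=\max\{100,\,2+\lceil\log_2(1/\sigma)\rceil\}$. If $\epsilon\le(4\ell)^{-2}$, $m\ge r/\epsilon$ and $0.9\le c\le1$, then*

$$\mathcal R^*\ge\frac{\epsilon}{25\,\ell\,\max\{1-c,\sqrt\epsilon\}}.$$

*Proof.* See Appendix D. ∎

Suppose in addition that $\epsilon^a\le\sigma\le\sqrt\epsilon$ for a fixed $a$. Theorems 1 and 3 then agree up to a factor $O(\log(1/\epsilon))$ whenever $1-c\ge\sqrt\epsilon$. At full load, no guarantee $O(\epsilon^b)$ with $b>1/2$ can hold uniformly in the width, although unconstrained updates attain $O(\epsilon)$.

**Theorem 4 (Deterministic Learners).** *Let $T\ge3$ and $0<\sigma<1$. For every deterministic orthogonal learner, there are a consistent stream and a step $t\le T$ with*

$$\mathcal L_t(W_t)\ge(\sigma/2)^{2/(T-2)}.$$

*Proof.* See Appendix E. ∎

This bound does not depend on $m$ or $\epsilon$, and it reaches $1/4$ once $T\ge2+\log_2(2/\sigma)$. For $\sigma=10^{-8}$ it exceeds $0.27$ at $T=32$ and $0.67$ at $T=101$. For comparison, $W=0$ has loss at most $(1+\sigma)^2$.

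The theorem applies to the exact solution of SeqLoRA's constrained problem in this model, and to its covariance-optimal basis rule with deterministic tie-breaking and fitting. The lower bounds of Theorems 2 and 3 also cover randomly initialized versions.

## 4 Limitations and Discussion

*Model.* The results concern one square linear layer, exact orthogonality and isotropic residuals. They are worst-case statements, and we make no claim about typical streams in diffusion models. They are compatible with the bounds of Parsa et al., which allow $\kappa$ and the missed energy to be large.

*Protocol.* The lower bounds use the requirement that the model be accurate throughout the stream. The upper bound needs the stream to be independent of the learner's randomness. If concepts may depend on earlier adapters, the proof of Theorem 4 defeats randomized learners too.

*Open ranges.* Above half load, we determine the exact constant only in the regime of Theorem 2(1). We have no upper bound matching Theorem 3 when $1-c\ll\sqrt\epsilon$.

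## 5 Conclusion

In the linear model studied here, the count $m/r$ overstates by a factor of two how many concepts orthogonal adapters can learn at no extra cost. In the regime of Theorem 2(1), the additional loss beyond that point has an exact leading constant that no choice of optimizer, rank or memory can reduce. Small random perturbations attain it, and no deterministic rule does.

## References

X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

A. Heidari, T. Veasey, and M. Tepper. The geometry is the memory: Task-density routing for continual LoRA. arXiv:2611.33487, 2026.

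D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

W. Kahan. Numerical linear algebra. *Canadian Mathematical Bulletin*, 9, 1966.

C. Kausik, K. Srivastava, and R. Sonthalia. Double descent and overfitting under noisy inputs and distribution shift for linear denoisers. arXiv:2305.17297, 2023.

T. Marchetta, F. Alessandroni, A. Breccia, A. Ingrosso, and F. Gerace. A dynamical theory of LoRA in continual learning. arXiv:2609.39367, 2026.

Y. Min et al. ORFit: One-pass learning via bridging orthogonal gradient descent and recursive least squares. arXiv:2207.13853, 2022.

J. Parsa, E. Simsar, A. Joudaki, T. Hofmann, and A. M. H. Teixeira. SeqLoRA: Bilevel orthogonal adaptation for continual multi-concept generation. arXiv:2605.22743, 2026.

R. Po, G. Yang, K. Aberman, and G. Wetzstein. Orthogonal adaptation for modular customization of diffusion models. *CVPR*, 2024.

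A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

X. Wang et al. Orthogonal subspace learning for language model continual learning. *Findings of EMNLP*, 2023.

## A Mathematical Preliminaries

### A.1 Notation

We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, $X^+$ for the pseudoinverse, and $P_U$ for the projector onto $U$. A *$d$-frame* is a matrix with $d$ orthonormal columns. Streams shorter than $T$ are padded by repeating a concept. The risk also bounds the expected loss on any random consistent stream that is independent of the learner's randomness.

### A.2 Standard Facts

**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) Let $\Gamma$ be a standard Gaussian $n\times h$ matrix and $x>0$. Then $\|\Gamma\|_2\le\sqrt n+\sqrt h+x$ except with probability $e^{-x^2/2}$. If $n\ge h$, its least singular value is at least $\sqrt n-\sqrt h-x$ except with the same probability.

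**(F2)** (Stein, 1981.) For standard Gaussian $G$ and a smooth bounded vector field $\Phi$ with bounded derivative, $\mathbb E\langle G,\Phi(G)\rangle=\mathbb E\operatorname{div}\Phi(G)$.

**(F3)** For $\lambda>0$,
$$\min_\Delta\big\{\|\Delta S-R\|_F^2+\lambda\|\Delta\|_F^2\big\}=\lambda\operatorname{Tr}\big[R(S^\top S+\lambda I)^{-1}R^\top\big].$$

**(F4)** For $S\succ0$, $1/(S^{-1})_{11}=\min\{x^\top Sx:x_1=1\}$.

### A.3 A Nearly Dependent Sequence

As in the example of Kahan (1966), the following vectors are nearly dependent although each is far from the span of its predecessors. For $s\in(0,1)$, set $v_1=w_1=e_1$ and

$$v_i=\sqrt{1-s^2}\,w_{i-1}+se_i,\qquad w_i=sw_{i-1}-\sqrt{1-s^2}\,e_i\qquad(2\le i\le\ell).\tag{3}$$

Each step replaces the orthonormal pair $(w_{i-1},e_i)$ by the orthonormal pair $(v_i,w_i)$. Hence $v_2,\dots,v_\ell,w_\ell$ is an orthonormal basis of $\mathbb R^\ell$. The distance from $v_1$ to $\operatorname{span}(v_2,\dots,v_\ell)$ is $\langle v_1,w_\ell\rangle=s^{\ell-1}$.

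## B Proof of Theorem 1

The function $\psi$ arises from the following inequality, which holds uniformly in the signal matrix.

**Lemma 1 (Perturbed Pseudoinverses).** *Let $M\in\mathbb R^{m\times k}$ with $m\ge k+4$. Let $X=M+G$ with $G$ standard Gaussian, and $H=(X^\top X)^{-1}$. Then*

$$\mathbb EH\preceq\frac{I}{m-k-1},\qquad\mathbb E\|MX^+\|_F^2\le\Psi_k:=(m-2)\,\psi\!\left(\frac k{m-2}\right).$$

*Proof.* Put $q=m-k-1\ge3$. By (F4), $1/H_{11}$ is the squared distance from the first column of $X$ to the span of the others. Given the others, it is noncentral chi-squared with $q+2$ degrees of freedom, so it stochastically dominates $\chi^2_{q+2}$. Thus $\mathbb EH_{11}\le1/q$. Multiplying $X$ on the right by an arbitrary orthogonal matrix gives the first claim. The same comparison shows that $\operatorname{Tr}H$ has finite moments of every positive order below $5/2$.

Define

$$b=\langle M,MH\rangle=\|MX^+\|_F^2,\qquad\alpha=\langle M,XH\rangle,\qquad\omega=\langle M,XH^2\rangle,$$

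and $\beta=\operatorname{Tr}H$, $\gamma=\operatorname{Tr}H^2$. The derivative of $H$ in direction $Z$ is $-H(Z^\top X+X^\top Z)H$. The linear maps $Z\mapsto PZQ$ and $Z\mapsto PZ^\top Q$ have traces $\operatorname{Tr}P\operatorname{Tr}Q$ and $\langle P,Q\rangle$, respectively. These rules and $G=X-M$ give:

| Field $\Phi$ | $\langle G,\Phi\rangle$ | $\operatorname{div}\Phi$ |
|---|---|---|
| $MH$ | $\alpha-b$ | $-\omega-\alpha\beta$ |
| $XH$ | $k-\alpha$ | $q\beta$ |
| $\beta XH$ | $(k-\alpha)\beta$ | $q\beta^2-2\gamma$ |
| $XH^2$ | $\beta-\omega$ | $(q-1)\gamma-\beta^2$ |

To justify (F2) for these fields, first replace $H$ by $H_\delta=(X^\top X+\delta I)^{-1}$. Since $\|XH_\delta^{1/2}\|_2\le1$, the regularized fields and their derivatives are at most $C(1+\beta)^2$, with $C$ independent of $\delta$. The moment bound, Hölder's inequality and dominated convergence allow $\delta\to0$.

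When we add the four identities, the terms in $\alpha$ and $\omega$ cancel. With $p=q-1=m-2-k$, we obtain

$$\mathbb Eb=\mathbb E\big[(k-p\beta)(1+\beta)\big]-(q-3)\,\mathbb E\gamma\le\max_{x\ge0}\,(k-px)(1+x).$$

The maximum is $k$ if $k\le p$, and $(k+p)^2/(4p)$ otherwise. In both cases it equals $\Psi_k$. ∎

We now prove the theorem. Fix $t$, put $k=rt$, and stack the first $t$ blocks into $V,Y,G$ and $\widetilde V=V+\nu G$. Each step of Algorithm 1 fits its own perturbed inputs exactly and leaves the outputs on earlier perturbed inputs unchanged. Thus $W_t\widetilde V=Y$. The rows of $W_t$ lie in $\operatorname{col}(\widetilde V)$, so $W_t=Y\widetilde V^+$.

Since $W_tV-Y=-\nu W_tG$ and $\|G\|_2\le3\sqrt m$, the mean loss (2) is at most

$$\epsilon\left(\frac{9\theta}k+\frac1m\right)\|W_t\|_F^2.\tag{4}$$

By (F1), redrawing increases the expectation of (4) by a factor of at most $(1-e^{-m/2})^{-1}$. It therefore suffices to bound this expectation for unconditioned $G$.

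Write $Y=W^*V+N$, where $\|N\|_F^2\le k\sigma^2$. Lemma 1 with $M=V/\nu$ gives

$$\mathbb E\|W^*V\widetilde V^+\|_F^2\le\Psi_k,\qquad\mathbb E\|N\widetilde V^+\|_F^2\le\frac{k\sigma^2}{\nu^2(m-k-1)}=\frac{\theta km}{m-k-1}\le9\theta\Psi_k.$$

The last step uses $\psi(x)\ge x/(4(1-x))$ and $m\ge5$. By Minkowski's inequality, $\mathbb E\|W_t\|_F^2\le(1+3\sqrt\theta)^2\Psi_k$.

Both $\psi(x)$ and $\psi(x)/x$ are nondecreasing, so $\Psi_k/m\le\psi(\bar c)$ and $\Psi_k/k\le\psi(\bar c)/\bar c$. Substituting into (4) completes the proof. ∎

## C Proof of Theorem 2

The hard streams have two parts. An opening forces the learner to freeze many dimensions (Appendix C.1). Randomly oriented concepts then force large weights on the remaining ones (Appendix C.2). Appendix C.3 constructs two openings, and Appendix C.4 combines the estimates. Throughout, we fix an orthogonal learner of finite risk $\mathcal R$.

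### C.1 Forcing the Learner to Use Rank

Let $h$ be a positive multiple of $r$ with $h\le m/200$ and $\ell h\le m/2$. Let $[Q_1,\dots,Q_\ell]$ be a uniformly random $\ell h$-frame in $\mathbb R^m$, split into blocks of $h$ columns.

**Definition 1.** An *opening* with parameters $\tau>0$ and $U$ consists of $\ell$ stages of $h/r$ concepts each, with the following properties.

- Stage $i$ has deterministic inputs $X_i\in\mathbb R^{m\times h}$ with unit columns.
- Its labels are $Z_i=\bar Z_i+\tau_iQ_i$, where $\tau_i\ge\tau$ is a constant and $\bar Z_i$ depends only on $Q_1,\dots,Q_{i-1}$.
- $U$ is a fixed subspace. For each outcome there is a matrix $W^\circ$ that vanishes on $U$, has $\|W^\circ\|_2\le1$, and satisfies, for every input column $x$ with label $z$,
$$\|W^\circ x-z\|+\|P_Ux\|\le\sigma.\tag{5}$$

**Lemma 2 (Forced Rank).** *Let $\Delta_i$ be the sum of the updates in stage $i$, and let $\delta=\sum_i(h-\operatorname{rank}\Delta_i)_+$. Then*

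$$\mathbb E\delta\le D:=\frac{2\ell m\mathcal R}{\tau^2}+me^{-m/100}.$$

*Proof.* Let $W$ be the weights before stage $i$, and put $E_i=(W+\Delta_i)X_i-Z_i$. By (2) at the end of that stage, $\mathbb E\|E_i\|_F^2\le m\mathcal R$. With $C=\bar Z_i-WX_i$,

$$\Delta_iX_i=(C+\tau_iQ_i)+E_i.$$

Condition on the learner's randomness and on $Q_1,\dots,Q_{i-1}$. Then $C$ is fixed, and $Q_i$ is a uniform frame in a subspace $O$ of dimension $n\ge m/2\ge100h$. Let $P$ project onto $O\cap\operatorname{col}(C)^\perp$, which has codimension at most $h$ in $O$.

Represent $Q_i=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where the columns of $\Gamma$ are independent standard Gaussians in $O$. Apply (F1) to $(I-P)\Gamma$ and to $\Gamma$ with $x=\sqrt n/5$. Except with probability $2e^{-m/100}$,

$$\|(I-P)Q_i\|_2\le\frac{2\sqrt h+\sqrt n/5}{\sqrt n-\sqrt h-\sqrt n/5}\le\frac47.$$

On this event, since $PC=0$, every unit vector $y$ satisfies

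$$\|(C+\tau_iQ_i)y\|^2\ge\tau^2\|PQ_iy\|^2\ge\tau^2/2.$$

The Eckart–Young theorem then gives $\|E_i\|_F^2\ge\frac{\tau^2}2(h-\operatorname{rank}\Delta_i)_+$. Hence

$$\mathbb E(h-\operatorname{rank}\Delta_i)_+\le2m\mathcal R/\tau^2+2he^{-m/100}.$$

Sum over $i$ and use $2\ell h\le m$. ∎

### C.2 The Cost of Frozen Dimensions

The next lemma uses the distance argument that underlies double-descent lower bounds (cf. Holzmüller, 2021).

**Lemma 3 (Compressed Random Frames).** *In a space of dimension $u$, let $\Pi$ be a projector of rank $f>d$ and $V$ a uniform $d$-frame. For $\lambda>0$,*

$$\mathbb E\operatorname{Tr}(V^\top\Pi V+\lambda I)^{-1}\ge d\left[\frac{f-d+1}{u-d+1}+\frac{\lambda f}{f-d}\right]^{-1}.$$

*Proof.* Write $V=[v,V']$ and $y=(\Pi V')^+v$. By (F4),

$$\frac1{[(V^\top\Pi V+\lambda I)^{-1}]_{11}}\le\|\Pi(v-V'y)\|^2+\lambda(1+\|y\|^2).$$

The first term on the right is the squared norm of the projection of $v$ onto $\operatorname{col}(\Pi)\cap\operatorname{col}(V')^\perp$, which almost surely has dimension $f-d+1$. Given $V'$, the vector $v$ is uniform on the unit sphere of $\operatorname{col}(V')^\perp$. So this term has law $\operatorname{Beta}(\frac{f-d+1}2,\frac{u-f}2)$, read as the constant $1$ if $f=u$. Its mean is $\frac{f-d+1}{u-d+1}$.

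For the same reason, each diagonal entry of $(V'^\top\Pi V')^{-1}$ is the reciprocal of a $\operatorname{Beta}(\frac{f-d+2}2,\frac{u-f}2)$ variable, and has mean $\frac{u-d}{f-d}$. Therefore

$$\mathbb E\|y\|^2\le\frac{\mathbb E\|(\Pi V')^+\|_F^2}{u-d+1}=\frac{(d-1)(u-d)}{(u-d+1)(f-d)}\le\frac d{f-d}.$$

Jensen's inequality and symmetry between the columns finish the proof. ∎

**Proposition 2.** *Consider an opening with $u=\dim U$, and let $W$ be the weights at its end. Let $d$ be a positive multiple of $r$ with $k=\ell h+d\le rT$. For every integer $g$ with $\max\{1,m-k\}\le g\le u-d$,*

$$\frac{\mathcal R}\epsilon\ge\frac{\mathbb E\|W\|_F^2}m+\frac dm\left[\frac{g+D+1}{u-d+1}+\frac{\epsilon m}g\right]^{-1}.\tag{6}$$

*Proof.* The matrix $W^\circ$ has rank at most $m-u\le m-d$, so we can choose a $d$-frame $Y$ orthogonal to its range. Independently, draw a uniform $d$-frame $V$ in $U$. After the opening, present the columns of $V$ with labels $Y$, in groups of $r$.

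The two summands of $W^*=W^\circ+YV^\top$ have orthogonal row spaces and orthogonal ranges, so $\|W^*\|_2\le1$. This teacher fits the new columns exactly, and by (5) its error on each column of the opening is at most $\sigma$. The stream is therefore consistent.

Let $F$ project onto the orthogonal complement of all bases used in the opening. The $\Delta_i$ have mutually orthogonal row spaces, so

$$\operatorname{rank}F\le m-\ell h+\delta\le d+g+\delta.$$

Hence $P_UFP_U\preceq\Pi$ for a projector $\Pi$ in $U$ of rank $f=\min\{u,d+g+\delta\}$, chosen independently of $V$. Note that $g\le f-d\le g+\delta$.

By (1), the weights after all $k$ columns are $W+\Delta$, where $WF=0$ and $\Delta=\Delta F$. In particular, $\|W+\Delta\|_F^2=\|W\|_F^2+\|\Delta\|_F^2$. Put $\lambda=k\epsilon/m\le\epsilon$ and $S=(V^\top FV+\lambda I)^{-1}$. By (2) and (F3),

$$k\mathcal R\ge\lambda\,\mathbb E\|W\|_F^2+\lambda\,\mathbb E\operatorname{Tr}\big[(Y-WV)S(Y-WV)^\top\big].$$

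Condition on the opening and the learner's randomness. Replacing $V$ by $-V$ preserves its law and leaves $S$ unchanged, so the cross term has mean zero. The last trace thus has conditional mean at least

$$\mathbb E_V\operatorname{Tr}S\ge\mathbb E_V\operatorname{Tr}(V^\top\Pi V+\lambda I)^{-1}\ge d\left[\frac{g+\delta+1}{u-d+1}+\frac{\epsilon m}g\right]^{-1},$$

by Lemma 3. Jensen's inequality in $\delta$ and Lemma 2 give (6). ∎

### C.3 Two Openings

**The refinement opening.** We iterate Example 1. Suppose $K=(2/\sigma)^{1/(\ell+1)}\ge2$, and put $s_i=K^{i-\ell}$. The columns of $X_i$ are $s_ie_a+\sqrt{1-s_i^2}\,e_{h+1}$ for $a\le h$, and

$$Z_i=s_i\sum_{j\le i}K^{-j}Q_j.$$

Let $W^\circ$ have $\sum_{j\le\ell}K^{-j}Q_j$ as its first $h$ columns and zeros elsewhere. Its norm is at most $1/(K-1)\le1$. Its error on a column of stage $i$ is at most

$$s_i\sum_{j>i}K^{-j}\le2K^{-\ell-1}=\sigma.$$

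All inputs are orthogonal to $U=\operatorname{span}(e_{h+2},\dots,e_m)$. So (5) holds, with

$$\tau=K^{-\ell}=(\sigma/2)^{\ell/(\ell+1)},\qquad u=m-h-1.$$

**The chain opening.** Suppose $2s^{\ell-1}\le\sigma$. With $v_i$ from (3), place $X_i=v_i\otimes I_h$ in the first $\ell h$ coordinates. Put $J=[Q_1,\dots,Q_\ell,0]\in\mathbb R^{m\times m}$ and $Z_i=JX_i$. Since $v_i$ is supported on the first $i$ coordinates and its $i$-th coordinate is at least $s$, the labels have the required form.

Let $U$ be the orthogonal complement of the columns of $X_2,\dots,X_\ell$, and let $W^\circ=J(I-P_U)$. Both terms of (5) are at most $s^{\ell-1}$ in stage $1$ and vanish afterwards. So (5) holds, with

$$\tau=s,\qquad u=m-(\ell-1)h.$$

The inputs of stages $2,\dots,\ell$ are orthonormal, and so are their labels. By (2) and Minkowski's inequality, the weights at the end of this opening satisfy

$$(\mathbb E\|W\|_F^2)^{1/2}\ge\sqrt{(\ell-1)h}-\sqrt{m\mathcal R}.\tag{7}$$

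### C.4 Combining the Estimates

Since $\theta\to0$, Theorem 1 gives $\limsup\mathcal R^*/\epsilon\le\psi(c)$. For $c\le1/2$, Proposition 1 gives the matching lower bound.

Let $c>1/2$. It suffices to consider subsequences of learners with $\mathcal R=O(\epsilon)$. Fix $\ell\ge100$ and take

$$d=r\left\lfloor\frac m{2r}\right\rfloor,\qquad h=r\left\lfloor\frac{rT-d}{\ell r}\right\rfloor,\qquad g=m-\ell h-d.$$

Then $d/m\to1/2$, $h/m\to(c-\frac12)/\ell$ and $g/m\to1-c$. For either opening, the size conditions of Appendix C.1 and Proposition 2 eventually hold.

*Part 1.* Use the refinement opening, for which $K\to\infty$. Here $\tau^2=\epsilon^{\ell/(\ell+1)+o(1)}$, so $\mathcal R/\tau^2\to0$ and $D=o(m)$. By (6),

$$\liminf\frac{\mathcal R}\epsilon\ge\frac12\cdot\frac{\frac12-(c-\frac12)/\ell}{1-c}.$$

Letting $\ell\to\infty$ gives $\psi(c)$.

*Part 2.* Use the chain opening with the stated $\ell$ and $s=\epsilon^{1/4}$. Eventually $2s^{\ell-1}\le2\epsilon^{a+1/4}\le\sigma$, and again $D=o(m)$. Since $u-d=g+h$, inequalities (6) and (7) give

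$$\liminf\frac{\mathcal R}\epsilon\ge\Big(1-\frac1\ell\Big)\Big(c-\frac12\Big)+\frac12\Big(1+\frac{c-\frac12}{\ell(1-c)}\Big)=c+\frac{(c-\frac12)^2}{\ell(1-c)}.$$

The last fraction equals $(\psi(c)-c)/\ell$. ∎

## D Proof of Theorem 3

Put $p=\max\{1-c,\sqrt\epsilon\}$. We may assume $\mathcal R\le\epsilon/(8\ell p)$, which is at most $p/(8\ell)$. Use the chain opening with $s=1/2$, for which the choice of $\ell$ gives $2s^{\ell-1}\le\sigma$. Take

$$h=r\left\lfloor\frac m{2\ell r}\right\rfloor,\qquad d=rT-\ell h\ge0.4m,\qquad g=\lceil pm\rceil.$$

The hypotheses give $m\ge16\ell^2r$. Hence $m/(3\ell)\le h\le m/200$, and also $h\ge\sqrt\epsilon\,m$ and $pm\ge3$. It follows that $m-rT\le g\le m-rT+h=u-d$, so Proposition 2 applies.

We have $D=8\ell m\mathcal R+me^{-m/100}\le pm+1$, and thus $g+D+1\le3pm$. The bracket in (6) is at most

$$\frac{3pm}h+\frac\epsilon p\le9\ell p+p\le10\ell p.$$

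Therefore $\mathcal R\ge0.4\,\epsilon/(10\ell p)=\epsilon/(25\ell p)$. ∎

## E Proof of Theorem 4

Each concept will consist of $r$ copies of one labeled column. Put $\ell=T-1$ and $s=(\sigma/2)^{1/(T-2)}$, and embed the vectors (3) in $\mathbb R^m$.

For $i\le\ell$, concept $i$ has input $v_i$ and label $Jv_i$, where $J$ is a diagonal sign matrix. The sign $J_{ii}$ does not affect earlier labels, and its two values give labels at least $2s$ apart. Since the learner is deterministic, we can fix the signs in turn so that

$$\|W_{i-1}v_i-Jv_i\|\ge s.$$

If $W_i=W_{i-1}$ for some $i\le\ell$, then $\mathcal L_i(W_i)\ge s^2$ on a stream with teacher $J$, and we are done.

Otherwise, by (1), the bases $B_1,\dots,B_\ell$ span at least $\ell$ dimensions. The subspace $U=\{v_2,\dots,v_\ell\}^\perp$ has codimension $\ell-1$, so it contains a unit vector $x$ in their span. No later update can change the output on $x$.

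Let $W^\circ=J(I-P_U)$, which has rank less than $m$. Choose a unit vector $y$ orthogonal to its range, with the sign for which $\|W_\ell x-y\|\ge1$. Let concept $T$ have input $x$ and label $y$. Then $\mathcal L_T(W_T)\ge1\ge s^2$.

Finally, $W^\circ+yx^\top$ has norm at most $1$ and fits concepts $2,\dots,T$ exactly. Its error on concept $1$ is at most $2\|P_Uv_1\|=2s^{\ell-1}=\sigma$, so the stream is consistent. ∎
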